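# The learning rate of a random hypothesis class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Benedikt bounded the sample complexity of agnostic PAC learning for the expectation of a measurable family of hypothesis classes, using the fat-shattering dimension $d$ of its members. We replace their worst-case estimate by one that is nearly correct for each individual family. We associate to a family a *reduced diameter* $\Delta=\Delta(n)\le\sqrt n$, and show that least squares over a convex expectation class has excess loss about $\Delta\sqrt{d\log(en/\Delta^2)}/n$. This is optimal up to an absolute constant over a wide range of $n$, $d$ and $\Delta$. Conversely, when parameters may be random and there is room for label noise, every family forces excess loss of order at least $(\Delta-1)/(n\log n)$. We also show that $\Delta$ is invariant, up to constants, under dualizing a base class. Under the same condition on noise, distributions on the parameters of a VC class and distributions on its points are therefore learned at the same rate, up to logarithmic factors.

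## 1 Introduction

In many learning problems the target is an average of simple functions. An example from databases is the selectivity of a range query, viewed as a function of the range. Hu et al. (2022) proved that such functions can be learned whenever the ranges have finite VC dimension.

Anderson and Benedikt (2025) placed this in a general framework, which goes back to Ben Yaacov (2009). A hypothesis class $\mathcal H_\omega$ is drawn at random, and one learns the functions obtained by averaging over $\omega$. Their main theorem assumes that each $\mathcal H_\omega$ has fat-shattering dimension at most $d$ at scale $\epsilon/50$. It gives sample complexity
$$O\Big(\frac d{\epsilon^4}\log^2\frac d\epsilon+\frac1{\epsilon^2}\log\frac1\delta\Big)$$
for agnostic learning with squared loss. Combining their averaging argument with optimal uniform convergence estimates (Colomboni et al., 2025; Alon et al., 2026) lowers this to $O((d+\log\frac1\delta)/\epsilon^2)$, which corresponds to excess loss $\sqrt{d/n}$. We take that as our baseline.

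These bounds examine the members of a family one at a time, and assign the exponent $2$ to every family. We show that the true exponent is determined by how well a single linear space approximates the members on average.

**Contributions: sample complexity for each family.** We measure this approximation by a number $\Delta=\Delta_{\mathcal F}(n)\le\sqrt n$. Our main upper bound, Theorem 8, has the same hypothesis as the theorem of Anderson and Benedikt, and reduces to the baseline in the extreme case $\Delta=\sqrt n$. Theorem 11 is a converse valid for every centered family, a condition defined in Section 5. Table 1 summarizes the results.

| Setting | Result |
|---|---|
| Convex expectation class | Excess loss $\lesssim(\Delta\sqrt{d\log(en/\Delta^2)}+1)/n$ (Thm 8) |
| Any centered family, random parameters | Excess loss $\gtrsim(\Delta-1)/(n\log n)$ (Thm 11) |
| Any centered distribution class | Excess loss $\gtrsim\Delta/n$ if $\Delta\ge40$ (Thm 12) |
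| Worst family with given $d,\Delta$ | Thm 8 is sharp if $\Delta\gtrsim(dn\log n)^{1/3}$ (Thm 13) |
| Dual of a base class | $\Delta_{\mathcal H^*}\le10\Delta_{\mathcal H}+5$ (Thm 6) |

*Table 1: Rates from $n$ samples, when the members have dimension at most $d$ at all scales.*

**Organization.** Section 2 fixes the learning model and collects the tools we quote. Section 3 introduces the reduced diameter. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2 Preliminaries

Results taken from the literature are labelled as facts. The letters $C,c$ denote positive absolute constants that may change between occurrences. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_P$ is the $L_2(P)$ norm. We write $\sigma$ for a vector of independent uniform signs. Throughout, $d\ge1$ and $\epsilon,\delta\in(0,1)$.

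**Hypothesis classes.** A hypothesis class is a function $\mathcal H:X\times Y\to[0,1]$, regarded as a set of functions on $X$ indexed by $Y$. Its dual $\mathcal H^*$ exchanges $X$ and $Y$. For $\bar x\in X^n$, let $\mathcal H(\bar x)\subseteq[0,1]^n$ be the set of vectors $h(\bar x)=(h(x_1),\dots,h(x_n))$. Tuples may contain repetitions.

We take $X$ and $Y$ countable, the setting in which Anderson and Benedikt's theorem needs no measurability conditions. Every subset of $[0,1]^X$ is then separable in the product topology, so all suprema below are measurable.

**PAC learning.** For a distribution $P$ on $X\times[0,1]$, let $L(f)=\mathbb E(f(x)-y)^2$, and let $L_n(f)$ be its average over $n$ independent samples. The *excess loss* of $f$ relative to a class $K$ is $L(f)-\inf_KL$. A learner for $K$ outputs an element of $K$, unless we call it *improper*.

The sample complexity is the least sample size from which on some learner has excess loss at most $\epsilon$ with probability at least $1-\delta$, for every $P$. We write $\mathrm{Err}_n(K)$ for the infimum over learners of the supremum over $P$ of the expected excess loss. *Least squares* means any measurable choice of $\hat f\in K$ with $L_n(\hat f)\le\inf_KL_n+1/(100n)$.

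**Dimensions.** A class $\gamma$ fat-shatters $x_1,\dots,x_m$ if there are reals $t_i$ such that, for every $b\in\{\pm1\}^m$, some hypothesis satisfies $b_i(h(x_i)-t_i)\ge\gamma$ for all $i$. The supremum of such $m$ is $\mathrm{fat}_\gamma(\mathcal H)$. We say that $\mathcal H$ has *dimension at most $d$* if $\mathrm{fat}_\gamma(\mathcal H)\le d$ for all $\gamma>0$. For a concept class, this means VC dimension at most $d$.

**Fact 1.** Let $\bar x\in X^n$ and $t,\alpha\in(0,1)$.

(a) (Mendelson and Vershynin, 2003, Theorem 1.) If $\mathrm{fat}_{ct}(\mathcal H)\le d$, every $t\sqrt n$-separated subset of $\mathcal H(\bar x)$ has at most $(2/t)^{Cd}$ elements.

(b) (Anthony and Bartlett, 1999, Theorem 18.2.) If $\mathrm{fat}_{\alpha/8}(\mathcal H)\le d\le n$, there is $S_0\subseteq\mathcal H(\bar x)$ within $\ell_1$-distance $\alpha n$ of every element of $\mathcal H(\bar x)$, with $\log|S_0|\le Cd\log^2(2n/(d\alpha))$.

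**Fact 2** (Dudley's inequality; see Ledoux and Talagrand, 1991). If $S\subseteq\mathbb R^n$ has diameter $\rho$ and Euclidean covering numbers $\mathcal N(S,t)$, then $\mathbb E\sup_{h\in S}\langle\sigma,h\rangle\le C\int_0^\rho\sqrt{\log\mathcal N(S,t)}\,dt$.

**Fact 3** (Bartlett et al., 2005, Theorem 2.1). Let $z_1,\dots,z_n$ be i.i.d., and let $G$ consist of $[-1,1]$-valued functions of variance at most $v$. With probability at least $1-\delta$,
$$\sup_{\ell\in G}\Big(\mathbb E\ell-\frac1n\sum_i\ell(z_i)\Big)\le2.2\,\mathbb E\sup_{\ell\in G}\frac1n\sum_i\sigma_i\ell(z_i)+\sqrt{\frac{2v\log(1/\delta)}n}+\frac{21\log(1/\delta)}n.$$

The next statement is Fano's inequality (Tsybakov, 2009, Chapter 2) for Bernoulli labels. It uses that the relative entropy between means $p,q\in[\frac18,\frac78]$ is at most $10(p-q)^2$.

**Fact 4.** Suppose $K$ contains $M\ge16$ functions with values in $[\frac18,\frac78]$ whose pairwise $L_2(P)$ distances lie in $[a,b]$, where $10nb^2\le\frac14\log M$. Then every learner using $n$ samples, even an improper one, has excess loss at least $a^2/4$ with probability at least $\frac12$ under some distribution.

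We also use the standard symmetrization and contraction inequalities (Ledoux and Talagrand, 1991).

## 3 A dimension for statistical objects

A *measurable family* $\mathcal F=(\mathcal H_\omega:\omega\in\Omega)$ consists of classes $\mathcal H_\omega:X\times Y\to[0,1]$, indexed by a probability space, such that each $\omega\mapsto\mathcal H_\omega(x,p)$ is measurable. It has dimension at most $d$ if all its members do. Its *expectation class* $\mathbb E\mathcal F$ consists of the functions $x\mapsto\mathbb E_\omega\mathcal H_\omega(x,p)$ for $p\in Y$.

We will allow the parameter to be random too.

**Definition 1 (Randomized expectation class).** $\mathrm{Rand}(\mathcal F)$ is the convex hull of the functions $x\mapsto\mathbb E_\omega\mathcal H_\omega(x,p(\omega))$, where $p:\Omega\to Y$ is measurable.

This class contains $\mathbb E\mathcal F$. We identify a base class $\mathcal H$ with the constant family on $\Omega=[0,1]$. Then $\mathrm{Rand}(\mathcal H)$ is the *distribution class* $\mathrm{Distr}_{\mathcal H}$ of all mixtures of hypotheses, and $\mathrm{Rand}(\mathcal H^*)$ is the *dual distribution class* $\mathrm{DualDistr}_{\mathcal H}$.

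**Lemma 2.** For $\bar x\in X^n$ and $r\in\mathbb R^n$,
$$\sup_{f\in\mathrm{Rand}(\mathcal F)}\langle r,f(\bar x)\rangle=\mathbb E_\omega\sup_{h\in\mathcal H_\omega(\bar x)}\langle r,h\rangle.$$

*Proof.* Moving the supremum inside the expectation gives "$\le$", as in Ben Yaacov (2009). For the converse, let $p(\omega)$ be the first parameter that comes within $\eta$ of the inner supremum, and let $\eta\to0$. ∎

### 3.1 The reduced diameter

For $S\subseteq\mathbb R^n$ and a linear subspace $V$, put $\mathrm{diam}_V(S)=\sup_{h,h'\in S}\mathrm{dist}(h-h',V)$.

**Definition 3 (Reduced diameter).** For $\bar x\in X^n$, let
$$\Delta_{\mathcal F}(\bar x)=\min_{V\subseteq\mathbb R^n}\Big(\dim V+\mathbb E_\omega\,\mathrm{diam}_V(\mathcal H_\omega(\bar x))\Big),\qquad \Delta_{\mathcal F}(n)=\sup_{\bar x\in X^n}\Delta_{\mathcal F}(\bar x).$$

The minimum ranges over linear subspaces and exists by compactness. The same subspace must serve all $\omega$.

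**Lemma 4.** $\Delta_{\mathcal F}(n)$ is at most $\sqrt n$, nondecreasing, and subadditive.

*Proof.* The first claim follows by taking $V=\{0\}$. Deleting a coordinate increases neither dimensions nor distances. For a concatenation of two tuples, use the direct sum of their subspaces. ∎

**Example 5.** Let $\Omega=\mathbb N$ have weights $\mu_j$, and let $\mathcal H_j$ consist of initial segments of a linear order $<_j$ on $X$. The orders may be unrelated, so the union of these classes can have infinite VC dimension.

Group the vectors of $\mathcal H_j(\bar x)$ by their number of ones, using $k_j+1$ intervals of equal length. Choose one vector from each nonempty group other than the first, and let $V$ be the span of all chosen vectors. Then $\mathrm{diam}_V(\mathcal H_j(\bar x))\le2\sqrt{n/(k_j+1)}$. Taking $k_j=\lfloor(\mu_j^2n)^{1/3}\rfloor$ gives
$$\Delta_{\mathcal F}(n)\le3n^{1/3}\sum_j\mu_j^{2/3}.$$

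### 3.2 Duality

VC dimension can grow exponentially under dualization. The reduced diameter hardly changes.

**Theorem 6.** For every hypothesis class, $\Delta_{\mathcal H}(n)\le10\Delta_{\mathcal H^*}(n)+5$.

The proof uses the exchange argument from the theory of optimal designs (Fedorov, 1972).

**Lemma 7.** Let $S\subseteq\mathbb R^n$ be bounded and nonempty, and let $k\ge1$ and $\rho>0$. Suppose that the singular values $s_1,\dots,s_k$ of every matrix with $k$ columns from $S$, repetitions allowed, satisfy
$$\sum_j\frac{s_j^2}{s_j^2+\rho^2}\le\frac k2.\tag{1}$$
Then some subspace of dimension at most $k$ is within distance $\rho$ of every point of $S$.

*Proof.* Condition (1) passes to the closure, so assume $S$ is compact. Choose $h_1,\dots,h_k\in S$ to maximize the determinant of $G=\rho^2I+\sum_ih_ih_i^\top$. The numbers $h_i^\top G^{-1}h_i$ sum to the left side of (1). Fix $i$ for which this number is at most $\frac12$.

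For $h\in S$, maximality and the rank-one determinant formula give
$$1\ge\frac{\det(G-h_ih_i^\top+hh^\top)}{\det G}\ge(1-h_i^\top G^{-1}h_i)(1+h^\top G^{-1}h),$$
where we used $(G-h_ih_i^\top)^{-1}\succeq G^{-1}$. Hence $h^\top G^{-1}h\le1$. The matrix $G$ acts as $\rho^2I$ on the orthogonal complement of $V=\mathrm{span}(h_1,\dots,h_k)$, so $\mathrm{dist}(h,V)\le\rho$. ∎

*Proof of Theorem 6.* Take $D>\Delta_{\mathcal H^*}(n)$ and $k=\lceil4(D+1)\rceil$. We may assume $k\le n$, since otherwise $\Delta_{\mathcal H}(n)\le\sqrt n<4D+5$.

Fix $\bar x\in X^n$ and a matrix $M$ with $k$ columns from $\mathcal H(\bar x)$. Form $M'$ by repeating each column $\lfloor n/k\rfloor\ge n/(2k)$ times. The rows of $M'$ are restrictions of dual hypotheses to a tuple of length at most $n$. Adjoining one row to an optimal subspace for that tuple gives a subspace of dimension at most $D+1$ within distance $D$ of every row.

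Thus $M'$ is within squared Frobenius distance $nD^2$ of a matrix of rank at most $D+1$. The decreasingly ordered singular values of $M$ therefore satisfy $\sum_{j>D+1}s_j^2\le2kD^2$. With $\rho^2=8D^2$, the left side of (1) is at most $D+1+k/4\le k/2$. Lemma 7 gives $\Delta_{\mathcal H}(\bar x)\le k+2\rho\le10D+5$. ∎

## 4 PAC learning of statistical classes

For $0\le t\le\sqrt n$, put
$$\Lambda_n(t)=t\sqrt{\log(en/t^2)},\qquad\Lambda_n(0)=0.$$
Its derivative is $\ell^{1/2}-\ell^{-1/2}$, where $\ell=\log(en/t^2)\ge1$. So $\Lambda_n$ is nondecreasing and concave, and $t\le\Lambda_n(t)\le\sqrt n$.

**Theorem 8.** Let $\mathcal F$ be a measurable family with $\mathrm{fat}_{\epsilon/50}(\mathcal H_\omega)\le d$ for all $\omega$, and let $K\subseteq\mathrm{Rand}(\mathcal F)$ be nonempty.

(a) If $K$ is convex, least squares has excess loss at most $\epsilon$ with probability at least $1-\delta$ whenever
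$$\epsilon n\ge C\Big(\sqrt d\,\Lambda_n(\Delta_{\mathcal F}(n))+d+\log\frac2\delta\Big).\tag{2}$$
In particular, the sample complexity is $O(d/\epsilon^2+\epsilon^{-1}\log(1/\delta))$.

(b) If $K$ is convex and $\mathcal F$ has dimension at most $d$, the summand $d$ in (2) can be omitted, and
$$\mathrm{Err}_n(K)\le\frac Cn\Big(\sqrt d\,\Lambda_n(\Delta_{\mathcal F}(n))+1\Big).$$

(c) For arbitrary $K$, the sample complexity is $O((d+\log(1/\delta))/\epsilon^2)$.

Parts (a) and (b) cover the distribution class and the dual distribution class. They also apply to any $\mathbb E\mathcal F$ if the learner may output mixtures, by taking $K$ to be its convex hull. Part (c) is the baseline from the introduction. We include it so that Theorem 16 of Anderson and Benedikt (2025) is recovered in full, at its original scale.

In Example 5, suppose the weights are fixed and $\sum_j\mu_j^{2/3}<\infty$. Then (2) gives sample complexity $O(\epsilon^{-3/2}\log^{3/4}(e/\epsilon))$ at constant confidence, whereas the baseline is $O(\epsilon^{-2})$.

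### 4.1 Pushing a localized width through an expectation

Lemma 2 moves linear functionals through an expectation. Rates faster than $n^{-1/2}$ need a quadratic penalty, which cannot be moved in this way. We spend the penalty on the subspace $V$ and apply Lemma 2 on its orthogonal complement.

**Lemma 9.** Suppose either that $\mathrm{fat}_{\epsilon/50}(\mathcal H)\le d$ and $n\ge Cd/\epsilon$, or that $\mathcal H$ has dimension at most $d$. Let $S=\mathcal H(\bar x)$ for some $\bar x\in X^n$, and let $Q$ be the orthogonal projection onto $V^\perp$. Then
$$\mathbb E\sup_{h\in S}\langle\sigma,Qh\rangle\le0.161\,\epsilon n+\sqrt{\epsilon n\dim V}+C\sqrt d\,\Lambda_n(\mathrm{diam}_V(S)).$$

*Proof.* The set $QS$ has diameter $\rho=\mathrm{diam}_V(S)$. By Jensen's inequality,
$$\int_0^\rho\sqrt{\log(2\sqrt n/t)}\,dt\le\rho\sqrt{\log(2e\sqrt n/\rho)}\le C\Lambda_n(\rho).\tag{3}$$
Since $Q$ is a contraction, Facts 1(a) and 2 settle the case of dimension at most $d$.

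In the other case, take $S_0$ from Fact 1(b) with $\alpha=0.16\epsilon$. Each $h\in S$ equals $h_0+u$, where $h_0\in S_0$ and $|u|^2\le\|u\|_1\le\alpha n$. We have
$$\langle\sigma,Qu\rangle=\langle\sigma,u\rangle-\langle(I-Q)\sigma,u\rangle\le\alpha n+|(I-Q)\sigma|\sqrt{\alpha n}.$$
The right side has expectation at most $0.16\epsilon n+\sqrt{\epsilon n\dim V}$.

Now apply Fact 2 to $QS_0$. At radii above a suitable constant times $\epsilon\sqrt n$, Fact 1(a) applies, and (3) bounds the contribution by $C\sqrt d\,\Lambda_n(\rho)$. Put $w=n/d\ge1/\epsilon$. The smaller radii contribute at most
$$C\epsilon\sqrt{n\log|S_0|}\le C\epsilon n\,\frac{\log(13w^2)}{\sqrt w}.$$
This is at most $0.001\epsilon n$ once $w$ exceeds an absolute constant. ∎

**Lemma 10.** Let $\kappa=10^{-3}$. Assume the hypotheses of Theorem 8(a) or (b), including the corresponding form of (2). For all $\bar x\in X^n$ and $g\in K$,
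$$\mathbb E_\sigma\sup_{f\in K}\Big(\langle\sigma,(f-g)(\bar x)\rangle-\kappa|(f-g)(\bar x)|^2\Big)\le0.17\,\epsilon n.$$

*Proof.* Let $V$ attain $\Delta_{\mathcal F}(\bar x)$, let $Q$ project onto $V^\perp$, and put $\Delta=\Delta_{\mathcal F}(n)$. Every $u\in\mathbb R^n$ satisfies
$$\langle\sigma,u\rangle-\kappa|u|^2\le\frac{|(I-Q)\sigma|^2}{4\kappa}+\langle Q\sigma,u\rangle.$$
The term $\langle Q\sigma,g(\bar x)\rangle$ has mean zero. By Lemma 2, the expectation in question is at most
$$\frac{\dim V}{4\kappa}+\mathbb E_\omega\mathbb E_\sigma\sup_{h\in\mathcal H_\omega(\bar x)}\langle\sigma,Qh\rangle.$$
Lemma 9 and the concavity and monotonicity of $\Lambda_n$ bound this by
$$250\Delta+0.161\epsilon n+\sqrt{\epsilon n\Delta}+C\sqrt d\,\Lambda_n(\Delta).$$
As $\Delta\le\Lambda_n(\Delta)$, a large enough constant in (2) gives the claim. ∎

### 4.2 Proof of Theorem 8

Fix $P$, and choose $g\in K$ with $L(g)\le\inf_KL+0.01\epsilon$. Since $\epsilon n\ge1$, the least squares output satisfies $L_n(\hat f)\le L_n(g)+0.01\epsilon$. For $K_0\subseteq K$, write
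$$Z(K_0)=\sup_{f\in K_0}\big(L(f)-L(g)-L_n(f)+L_n(g)\big).$$

Suppose $K$ is convex, and take $K_0=\{f\in K:\|f-g\|_P^2\le3\epsilon\}$. If $\hat f$ has excess loss above $\epsilon$, some $f$ on the segment from $g$ to $\hat f$ has $L(f)-L(g)=0.99\epsilon$. Convexity of $L_n$ gives $L_n(f)-L_n(g)\le0.01\epsilon$. Moreover,
$$\tfrac14\|f-g\|_P^2=\tfrac12\big(L(f)+L(g)\big)-L\big(\tfrac{f+g}2\big)\le0.495\epsilon+0.01\epsilon,$$
so $f\in K_0$. Failure of the learner therefore implies $Z(K_0)\ge0.98\epsilon$.

Let $R=\mathbb E\sup_{f\in K_0}\frac1n\sum_i\sigma_i(f-g)(x_i)$, where the expectation includes the sample. Apply Lemma 10, then symmetrization, then contraction for the 2-Lipschitz function $u^2$ on $[-1,1]$:
$$R\le0.17\epsilon+\kappa\,\mathbb E\sup_{f\in K_0}\frac1n\sum_i(f-g)^2(x_i)\le0.17\epsilon+\kappa(3\epsilon+4R).$$
Thus $R\le0.174\epsilon$.

The difference $(f(x)-y)^2-(g(x)-y)^2$ is 2-Lipschitz in $(f-g)(x)$, and has variance at most $12\epsilon$ for $f\in K_0$. By Fact 3 and contraction, with probability at least $1-\delta$,
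$$Z(K_0)\le4.4R+\sqrt{\frac{24\epsilon\log(1/\delta)}n}+\frac{21\log(1/\delta)}n<0.98\epsilon.$$
The last inequality uses $4.4R<0.77\epsilon$ and (2). This proves (a), whose final assertion follows from $\Lambda_n\le\sqrt n$.

The summand $d$ was needed only for the first alternative in Lemma 9. Under (b), the resulting tail bound holds for every $\epsilon$, and integrating it gives the bound on $\mathrm{Err}_n(K)$.

For (c), failure directly implies $Z(K)\ge0.98\epsilon$. Define $R$ as above with $K_0=K$. Lemmas 2 and 9 with $V=\{0\}$ give $R\le0.161\epsilon+C\sqrt{d/n}$. Fact 3 with $v=1$ then shows that $Z(K)<0.98\epsilon$ with probability at least $1-\delta$, provided $n\ge C(d+\log(1/\delta))/\epsilon^2$. ∎

## 5 Lower bounds for statistical classes

Our lower bounds need room to add noise to the labels. Call $\mathcal F$ *centered* if $\mathrm{Rand}(\mathcal F)$ contains a function $f_0$ with values in $[\frac14,\frac34]$. A concept class containing a concept and its complement is centered.

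Any family becomes centered on replacing each $h$ by $\frac14+\frac h2$. This changes $\Delta$ by at most a factor $2$, and amounts to allowing labels in $[-\frac12,\frac32]$ for the original family. With that label range, no centering assumption is needed.

**Theorem 11.** For every centered family and every $n\ge3$,
$$\mathrm{Err}_n(\mathrm{Rand}(\mathcal F))\ge c\,\frac{\Delta_{\mathcal F}(n)-1}{n\log n}.$$

For a constant family we can remove the logarithm.

**Theorem 12.** If $\mathcal H$ is centered and $\Delta_{\mathcal H}(n)\ge40$, then $\mathrm{Err}_n(\mathrm{Distr}_{\mathcal H})\ge c\,\Delta_{\mathcal H}(n)/n$. This holds for improper learners too.

In the upper bound, on the other hand, neither $\sqrt d$ nor the logarithm can be removed.

**Theorem 13.** Suppose $C(dn\log(en))^{1/3}\le D\le\sqrt n$. There is a finite centered family $\mathcal F$ of concept classes of VC dimension at most $d$, with $\Delta_{\mathcal F}(n)\le D$, for which the following holds. Every learner for $\mathbb E\mathcal F$ or $\mathrm{Rand}(\mathcal F)$, even an improper one, has excess loss at least $c\sqrt d\,\Lambda_n(D)/n$ with probability at least $\frac12$ under some distribution.

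**Corollary 14.**

(a) Let $\mathcal F$ be centered and of finite dimension, with $\Delta_{\mathcal F}(n)=n^{a+o(1)}$ for some $a>0$. Then $\mathrm{Err}_n(\mathrm{Rand}(\mathcal F))=n^{a-1+o(1)}$, and the sample complexity at $\delta=\epsilon$ is $\epsilon^{-1/(1-a)+o(1)}$.

(b) Let $\mathcal H$ be centered, and let $\mathcal H^*$ have dimension at most $d^*$, where $d^*\ge1$. Then
$$\mathrm{Err}_n(\mathrm{DualDistr}_{\mathcal H})\le C\sqrt{d^*\log(en)}\,\Big(\mathrm{Err}_n(\mathrm{Distr}_{\mathcal H})+\frac1n\Big).$$
The same statement holds with $\mathcal H$ and $\mathcal H^*$ exchanged.

*Proof.* Part (a) combines Theorems 8 and 11, since a PAC guarantee with $\delta=\epsilon$ gives expected excess loss at most $2\epsilon$. Part (b) combines Theorems 6, 8(b) and 12 with $\Lambda_n(t)\le(t+1)\sqrt{\log(en)}$. ∎

### 5.1 Proof of Theorem 11

We first show that a learner's error bounds a penalized Gaussian width. We then construct a subspace from that width.

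Set
$$N=\lceil n/\log n\rceil,\qquad t^2=\frac N{100n},\qquad s=\frac t{16}.$$
Then $N\le n$ and $n/N\ge\frac12\log n$. Fix $\bar x\in X^N$, and let $m_x$ be the multiplicity of $x$ in it. Let $E\subseteq\mathbb R^N$ be the subspace of vectors that are constant on repeated points. Let $z$ be a standard Gaussian vector in $E$. Its values $z(x)$ at distinct points are independent, with variances $1/m_x$.

Let $K\subseteq E$ be the closure of the restriction of $\mathrm{Rand}(\mathcal F)$ to $\bar x$. Put $K'=\frac12(f_0(\bar x)+K)$. This is a compact convex subset of $K$ with coordinates in $[\frac18,\frac78]$. Let $\Pi$ be the nearest-point map onto $K'$. By Brouwer's theorem there is $g\in K'$ with
$$g=\mathbb E\,\Pi(g+sz).\tag{4}$$
Define
$$\psi(w)=\sup_{f\in K}\big(2\langle w,f-g\rangle-|f-g|^2\big),\qquad W=\mathbb E\,\psi(sz).$$
The function $\psi$ is convex, and $0\le\psi(w)\le|w|^2$. Convexity gives the following *comparison principle*: if the values $w(x)$ have independent uniform signs and fixed magnitudes, then $\mathbb E\psi(w)$ is nondecreasing in each magnitude.

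**From learning to width.** Let $\theta=tz$. Draw inputs uniformly from the positions of $\bar x$. Give an input $x$ the label
$$g(x)+\tfrac18\,\mathrm{sign}(\theta(x)+\xi)\in[0,1],$$
using a fresh standard Gaussian $\xi$ for each sample. Given $\theta$, the regression function is $g+w$, where $w(x)=\frac18\varphi(\theta(x))$ and $\varphi(a)=\mathbb E\,\mathrm{sign}(a+\xi)$. The function $\varphi$ is odd and 1-Lipschitz, and $|\varphi(a)|\ge|a|/2$ for $|a|\le1$. The excess loss of an output $\hat f\in K$ is
$$\frac1N\Big(\psi(w)-\big[2\langle w,\hat f-g\rangle-|\hat f-g|^2\big]\Big).\tag{5}$$

The event $B=\{\max_x|\theta(x)|>1\}$ has probability at most $2Ne^{-1/(2t^2)}\le2n^{-24}$. Outside $B$ we have $|w(x)|\ge s|z(x)|$ for all $x$. Condition on the magnitudes and apply the comparison principle. Then use Cauchy–Schwarz with $\mathbb E|z|^4\le3N^2$ to get
$$\mathbb E\psi(w)\ge W-s^2\,\mathbb E\big[|z|^2\mathbf 1_B\big]\ge W-3s^2n^{-11}.\tag{6}$$

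Let $n_x$ count the occurrences of $x$ in the training sample. A binomial variable exceeds $u$ with probability at most $2^{-u}$ when $u$ is at least six times its mean. Hence, with probability at least $1-N2^{-6n/N}\ge\frac12$, we have $n_x\le6nm_x/N$ for all $x$. Condition on training inputs with this property. They are independent of $\theta$, so (6) still holds.

Reveal to the learner the numbers $\theta(x)+\xi$ behind its labels. The posterior means $\hat\theta(x)$ are independent centered Gaussians with
$$\frac{\mathrm{Var}\,\hat\theta(x)}{\mathrm{Var}\,\theta(x)}\le\frac{n_xt^2}{m_x}\le\frac6{100}<\frac1{16}.$$
The posterior mean $\hat w(x)$ of $w(x)$ is a Gaussian smoothing of $\varphi/8$, evaluated at $\hat\theta(x)$. It is therefore odd in $\hat\theta(x)$ and at most $|\hat\theta(x)|/8$ in magnitude. The comparison principle and convexity give
$$\mathbb E\psi(\hat w)\le\mathbb E\psi(\theta/32)=\mathbb E\psi(sz/2)\le W/2.$$

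Because $\hat f\in K$, the bracket in (5) has posterior mean at most $\psi(\hat w)$. For the remaining training inputs, the excess loss is nonnegative. Averaging over $\theta$, we conclude that
$$\mathrm{Err}_n(\mathrm{Rand}(\mathcal F))\ge\frac1{2N}\Big(\frac W2-3s^2n^{-11}\Big).\tag{7}$$

**From width to a subspace.** Put $v=\Pi(g+sz)-g$ and $r=sz-v$. By (4), $\mathbb Er=0$. The nearest-point property gives $|r|\le s|z|$ and
$$\sup_{f\in K'}\langle r,f-g\rangle=\langle r,v\rangle\ge0.$$
Testing the definition of $\psi$ at $g+v$ gives $\psi(sz)\ge2\langle r,v\rangle+|v|^2$. Consequently
$$\mathbb E|v|^2\le W,\qquad\mathbb E\sup_{f\in K'}\langle r,f\rangle\le W/2.$$
By Lemma 2 and $\mathbb Er=0$, the second inequality says that $\mathbb E_\omega\mathbb E_z\sup_{h\in\mathcal H_\omega(\bar x)}\langle r,h\rangle\le W$. For fixed $h,h'$, we also have $\mathbb E_z\max(\langle r,h\rangle,\langle r,h'\rangle)=\frac12\mathbb E_z|\langle r,h-h'\rangle|$. Thus
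$$\mathbb E_\omega\sup_{h,h'\in\mathcal H_\omega(\bar x)}\mathbb E_z|\langle r,h-h'\rangle|\le2W.\tag{8}$$

Define a linear map $A$ on $E$ by $Au=s^{-1}\mathbb E[z\langle v,u\rangle]$. Bessel's inequality bounds its squared Frobenius norm by $\mathbb E|v|^2/s^2\le W/s^2$. Also,
$$u-Au=s^{-1}\mathbb E[z\langle r,u\rangle].$$
Pair this identity with a unit vector $a\in E$, and split according to whether $|\langle a,z\rangle|$ exceeds $T=\sqrt{40\log n}$. A standard Gaussian $\zeta$ satisfies $(\mathbb E\zeta^2\mathbf 1_{|\zeta|>T})^{1/2}\le2n^{-5}$. If $|u|\le\sqrt N$, then $(\mathbb E\langle r,u\rangle^2)^{1/2}\le sN$. Since $Ts\le1$, such $u$ satisfy
$$|u-Au|\le s^{-2}\,\mathbb E|\langle r,u\rangle|+2n^{-4}.\tag{9}$$

Let $V$ be spanned by the right singular vectors of $I-A$ with singular value below $\frac12$. On $V$ we have $|Au|\ge|u|/2$, so $\dim V\le4W/s^2$. Every $u\in E$ satisfies $\mathrm{dist}(u,V)\le2|u-Au|$. By (8) and (9),
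$$\Delta_{\mathcal F}(\bar x)\le8W/s^2+4n^{-4}.$$

Substitute this into (7), use $s^2/N=1/(25600n)$, and take the supremum over $\bar x$:
$$\mathrm{Err}_n(\mathrm{Rand}(\mathcal F))\ge\frac cn\big(\Delta_{\mathcal F}(N)-5n^{-4}\big).$$
Lemma 4 gives $\Delta_{\mathcal F}(n)\le2\Delta_{\mathcal F}(N)\log n$. Since $10n^{-4}\log n\le1$, the theorem follows. ∎

### 5.2 Proof of Theorem 12

Let $k=\lfloor\Delta_{\mathcal H}(n)/3\rfloor-1\ge12$, and choose $\bar x\in X^n$ with $\Delta_{\mathcal H}(\bar x)>3k$. The conclusion of Lemma 7 fails for $S=\mathcal H(\bar x)$ and $\rho=k$. So some matrix $M$ with columns $h_1(\bar x),\dots,h_k(\bar x)$ violates (1).

More than $k/3$ of the summands in (1) must then exceed $\frac14$, and the corresponding singular values exceed $k/2$. Hence there is a subspace $U\subseteq\mathbb R^k$, of dimension at least $k/3-1\ge k/4$, on which
$$\sum_ja_j=0,\qquad|Ma|\ge\tfrac k2|a|\ge\tfrac{\sqrt k}2\|a\|_1.$$
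Put $r=\sqrt k/10$. By comparing volumes, the ball of radius $r$ in $MU$ contains $32^k$ points $Ma$ at pairwise distance at least $2^{-20}r$. Each has $\|a\|_1\le1$.

We turn a large subset of these points into mixtures. The integer vector $b=\lfloor ka\rfloor$ has $\|b\|_1\le2k$, so it takes at most $2^k\binom{3k}k\le16^k$ values. Keep $2^k$ vectors $a$ with the same $b$. For these, $a-b/k$ has coordinates in $[0,1/k)$ and a common coordinate sum $\gamma\in[0,1]$. The functions
$$f_a=\tfrac12f_0+\tfrac12\Big(\sum_j(a_j-b_j/k)h_j+(1-\gamma)h_1\Big)$$
lie in $\mathrm{Distr}_{\mathcal H}$ and have values in $[\frac18,\frac78]$.

Under the uniform distribution on the positions of $\bar x$, their pairwise distances lie between $2^{-21}r/\sqrt n$ and $r/\sqrt n$. Since $10r^2=k/10\le\frac14\log2^k$, Fact 4 gives expected excess loss at least $ck/n$. ∎

### 5.3 Proof of Theorem 13

Set
$$q=\Big\lceil\frac{18n}{D^2}\Big\rceil,\qquad s=\Bigg\lceil\sqrt{\frac{160\,n\log q}{dq^3}}\,\Bigg\rceil,\qquad k=qs,\qquad j=\lceil q\log q\rceil.$$
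We have $18\le q\le19n/D^2$. If the constant in the hypothesis is large enough, then $dq^3\log q\le n$ and $dj\le D/2$. In particular $s\ge\log q$, and rounding up in the definition of $s$ costs at most a factor $2$.

**The family.** Let $X=[d]\times[k]\times\{\pm1\}$, divided into $d$ blocks by the first coordinate. A *pattern* is a pair $(\pi,b)$, where $\pi:[k]\to[q]$ has all fibers of size $s$ and $b\in\{\pm1\}^k$. The class of a pattern consists of the concepts
$$\{(l,x,b_x):l\in[d],\ \pi(x)=i_l\},\qquad(i_1,\dots,i_d)\in[q]^d.$$
The traces of these concepts on one block are equal or disjoint. No two points of a block are shattered, so the VC dimension is at most $d$.

Distribute mass $\frac12$ uniformly over the patterns, and give mass $\frac14$ to each of the classes $\{\emptyset\}$ and $\{X\}$. Let $Y$ be the set of all maps from patterns to $[q]^d$, so that a parameter selects one concept for each pattern. The resulting family is centered.

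**Its reduced diameter.** Fix $\bar x\in X^n$, with $n_l$ entries in block $l$. Call a point of that block *heavy* if it occurs more than $n_l/j$ times, and *light* otherwise. Let $V$ be spanned by the indicator vectors of the heavy points. Then $\dim V\le dj\le D/2$.

Consider a block with $n_l>0$. Let $w_x\le2n_l/j$ be the total multiplicity of the light points among $(l,x,\pm1)$, and put $W_{l,i}=\sum_{\pi(x)=i}w_x$. For a uniform pattern, this is the sum of a sample drawn without replacement, with mean at most $n_l/q$. Its exponential moments are at most those for sampling with replacement (Hoeffding, 1963, Theorem 4).

Take $\beta=j/(2n_l)$. The inequality $e^u\le1+2u$ on $[0,1]$ gives $\mathbb Ee^{\beta W_{l,i}}\le e^{2\beta n_l/q}$. Therefore
$$\mathbb E\max_iW_{l,i}\le\frac{\log q}\beta+\frac{2n_l}q\le\frac{4n_l}q.$$
Each concept of the pattern has squared distance at most $\sum_l\max_iW_{l,i}$ from $V$. The patterns have total mass $\frac12$, so
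$$\mathbb E_\omega\,\mathrm{diam}_V(\mathcal H_\omega(\bar x))\le2\sqrt{n/q}\le D/2.$$
Thus $\Delta_{\mathcal F}(n)\le D$.

**A cube in the expectation class.** Let $S_1,\dots,S_q$ be independent sums of $s$ uniform signs, and put $\tau=\mathbb E\max_iS_i/(2k)$. For $s\ge\log q$, the standard estimate for such a maximum is
$$c\sqrt{s\log q}\le\mathbb E\max_iS_i\le\sqrt{2s\log q}.$$
Hence
$$\frac{c\log q}{q^2s}\le\tau^2\le\frac{\log q}{2q^2s}.\tag{10}$$

Fix $a\in\{\pm1\}^{[d]\times[k]}$. For each pattern and block $l$, choose the least $i_l$ maximizing $\sum_{\pi(x)=i_l}a_{l,x}b_x$. For a uniform pattern and fixed $l$, the signs $a_{l,x}b_x$ are independent and uniform. Symmetry under permutations of $[k]$ gives, for every $x$,
$$\Pr[\pi(x)=i_l]=\frac1q,\qquad\mathbb E\big[a_{l,x}b_x\mathbf 1_{\pi(x)=i_l}\big]=2\tau.$$
It follows that $\mathbb E\mathcal F$ contains the function
$$f_a(l,x,u)=\frac14+\frac1{4q}+\frac\tau2\,a_{l,x}u.$$
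Like all members of $\mathbb E\mathcal F$, it has values in $[\frac14,\frac34]$.

The Gilbert–Varshamov bound supplies at least $e^{dk/8}\ge16$ sign vectors $a$ at pairwise Hamming distance at least $dk/4$. Under the uniform distribution on $X$, the corresponding functions have pairwise distances in $[\tau/2,\tau]$. By (10) and the choice of $s$, we have $10n\tau^2\le dk/32$. Fact 4 now gives, with probability at least $\frac12$, excess loss at least
$$\frac{\tau^2}{16}\ge c\sqrt{\frac{d\log q}{qn}}\ge c\,\frac{D\sqrt{d\log(en/D^2)}}n.\qquad∎$$

## 6 Related Work

Measurable families, and the idea of averaging their mean widths, are due to Ben Yaacov (2009). Anderson and Benedikt (2025) derived sample complexity bounds from this idea, extending Hu et al. (2022). Colomboni et al. (2025), Aiyer et al. (2026) and Alon et al. (2026) determined the optimal rate and scale for uniform convergence in terms of fat-shattering. Those bounds have exponent $2$ in $1/\epsilon$.

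For the convex hull of a single class, faster rates under squared loss follow from entropy conditions; see Mendelson (2002). For particular base classes that route can save a logarithmic factor over Theorem 8. Theorem 12 limits any such saving to $O(\sqrt{d\log n})$ for centered classes with $\Delta\ge40$.

The closest precedent for our characterization is Zhang (2013). For a fixed design with $p$ columns and Gaussian noise, he determines the minimax risk over the $\ell_1$ ball from Kolmogorov widths, within a factor $O(\sqrt{\log p})$. The splitting into a subspace and its complement appears there, and Theorem 12 is an analogue of his lower bound. Our additions are the averaging over a random class, the distribution-free agnostic analysis from a single fat-shattering scale, the converse for arbitrary families, and duality.

Penalized Rademacher widths were developed by Liang et al. (2015), who also relate them to minimax lower bounds. The localization in Section 4.2 follows Bartlett et al. (2005). In Section 5.1, taking the linear part of a function of a Gaussian vector is the $K$-convexity method of Banach space theory (Pisier, 1989). Theorem 6 parallels the invariance of hereditary discrepancy under transposition, up to logarithms (Matoušek et al., 2020).

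## 7 Conclusions

For a centered family of finite dimension, the reduced diameter determines the agnostic learning rate of the randomized expectation class, up to logarithmic factors and an additive $O(1/n)$. The rate $\sqrt{d/n}$ is its extreme case, and dualizing a base class changes the reduced diameter only by constants.

Theorem 13 shows that the upper bound is sharp as a function of $d$, $n$ and $\Delta$ in the range stated there. We do not know whether it is sharp for smaller $\Delta$. We also do not know whether the factor $\log n$ in Theorem 11 can be removed for all families, as it can for constant ones.
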